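\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Fval}{\mathrm{Fval}}
\newcommand{\Jac}{\mathrm{Jac}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\Mid}{mid}
\DeclareMathOperator{\rad}{rad}

\title{A cube-root law for certified Sobolev norms of deep neural networks}
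\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobolev norm of a neural network can be certified by enclosing its values and its Jacobian with interval arithmetic on the boxes of a partition. We ask how good such a certificate can be if the target function is prescribed but the network may be chosen freely. For Lebesgue norms, a suitable network removes essentially all overestimation. For Sobolev norms we find an obstruction that does not depend on depth, width, or weights, and that is present already for one input variable. The widths of the two enclosures on a single box control $4/3$ derivatives of the network, through an inequality with an absolute constant. The inequality holds for all activation functions with nonnegative unimodal derivative, and it is sharp for ReLU networks. As a consequence, for a sum of axis-parallel cosines of frequency $N$ in $d$ variables with $W^{1,p}$ norm of order one, the best upper bound certifiable with $m$ boxes has exact order $\max\{1,(Nm^{-2/d})^{1/3}\}$. Weierstrass functions of class $C^{1,\gamma}$ have approximants with bounded certificates on one box if $\gamma>1/3$, and on no bounded number of boxes if $\gamma<1/3$. For tanh networks, the lower bounds hold for the Jacobian enclosure alone.
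\end{abstract}

\section{Introduction}

Rigorous error control for neural network solvers of partial differential equations relies on guaranteed upper bounds for function space norms. Gr\"undler, Maibaum, and Petersen \cite{GMP} compute such bounds with an adaptive quadrature, $\mathrm{AdaQuad}$. On each box $K$ of a partition, a forward pass in interval arithmetic gives an enclosure $\Fval_\Phi(K)$ of the values of the network $\Phi$, and a backward pass gives an enclosure $\Jac_\Phi(K)$ of its Jacobian. Summing over the boxes yields a certificate for $\|\Phi\|_{W^{1,p}}$. For a fixed network with a sufficiently smooth activation function, they prove that the certificate converges to the true norm under refinement.

The number of boxes needed depends on how much the enclosures overestimate. This is a property of the weights: two networks that compute almost the same function can have very different enclosures. One may therefore hope to remove the overestimation by design or by training. For Lebesgue norms this hope is justified. By the theorem of Baader, Mirman, and Vechev \cite{BMV}, every continuous function on a box is approximated by networks whose value enclosures are arbitrarily close to its exact ranges, on all subboxes at once.

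In this work, we ask the corresponding question for Sobolev norms. \emph{Given a target function and a budget of boxes, what is the best $W^{1,p}$ certificate that any approximating network can have?}

\subsection{Our contribution}

Our main result (Theorem~\ref{thm:main}) is an inequality between the widths of the two enclosures. For one input variable and $K=[0,1]$, it reads
\begin{equation}\label{eq:intro}
\int_t^{1-t}|\Phi(x+t)-2\Phi(x)+\Phi(x-t)|\,dx\;\le\;140\;t^{4/3}\;w(\Fval_\Phi(K))^{1/3}\;w(\Jac_\Phi(K))^{2/3}.
\end{equation}
It holds for every depth and width. With exact ranges in place of the enclosures, no power of $t$ above the first is possible. Thus, a certificate for one derivative necessarily certifies an additional third of a derivative. We complement \eqref{eq:intro} as follows.

\begin{itemize}
\item In Section~\ref{subsec:tanh}, we show that for the tanh activation function, which is used in the Sobolev experiments of \cite{GMP}, the Jacobian enclosure alone controls $4/3$ derivatives (Theorem~\ref{thm:tanh}).

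\item In Section~\ref{subsec:sharp}, we construct ReLU networks that attain \eqref{eq:intro} up to a constant, along the entire trade-off between the two widths (Corollary~\ref{cor:tradeoff}).

\item In Section~\ref{subsec:boxes}, we determine the optimal certificate for $f_N(x)=\sum_{j=1}^d\cos(\pi Nx_j)/(\pi N)$ on $[0,1]^d$. The infimum over all approximating networks and all partitions into $m$ boxes has order $\max\{1,(Nm^{-2/d})^{1/3}\}$ (Theorem~\ref{thm:boxes}). An upper bound within a constant factor of the norm thus takes of the order of $N^{d/2}$ boxes, whereas one box would suffice with exact ranges.

\item In Corollary~\ref{cor:weierstrass}, we show that $\gamma=1/3$ is the threshold for certifying Weierstrass functions of class $C^{1,\gamma}$ with a bounded number of boxes.
\end{itemize}

For one hidden layer, $w(\Jac_\Phi(K))$ bounds the total variation of $\Phi'$ up to a factor two, and \eqref{eq:intro} follows by interpolation. For deep networks this argument fails completely. An interval of the backward pass that contains zero crosses a ReLU without becoming wider, so a deep network can have arbitrarily many kinks at no cost to $\Jac_\Phi$ (Proposition~\ref{prop:chain}). We have to show that these kinks are paid for in the forward pass. This is done with a convex potential on sequences, which we construct in Section~\ref{sec:potential} and carry through the network layer by layer.

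\subsection{Related work}

\paragraph{Certified norms and derivative bounds.}
We study the enclosures of \cite{GMP}. The same interval product for the Jacobian is used for Lipschitz certification, for example in \cite{LipBaB}. Tighter derivative bounds are developed in \cite{RecurJac,Shi}, and certificates for neural PDE solvers in \cite{Eiras,Damircheli,Hsiang}. These works bound a given network. Our lower bounds concern all networks close to a given function.

\paragraph{Expressivity under interval arithmetic.}
The universality theorem of \cite{BMV} was extended to a large class of activation functions by Wang et al.\ \cite{WAPJ}. The closest negative results are due to Mirman, Baader, and Vechev \cite{MBV}. They show that interval arithmetic cannot be perfectly precise for ReLU classifiers of three points, and that one hidden layer cannot certify many alternating labels at a fixed radius. Our oscillating targets are analogues of their alternating data. These papers treat function values only, for which \cite{BMV} excludes any obstruction that survives both small errors and arbitrary architectures. To our knowledge, \eqref{eq:intro} is the first sharp quantitative obstruction of this kind for Sobolev certificates.

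\paragraph{Norm-constrained networks.}
Layerwise norm constraints restrict which Lipschitz functions a network with monotone activations can represent \cite{Anil}. Nakhleh and Nowak \cite{NN} show that their norm-constrained classes of univariate ReLU networks saturate in depth, in terms of the total variation of the first derivative. The behavior of this quantity under taking positive parts is a classical topic; see \cite{Savare}. Our setting is different because bounded enclosures do not bound this total variation (Corollary~\ref{cor:weierstrass}).

\paragraph{Techniques.}
The building blocks of our potential solve discrete obstacle problems and are obtained by Perron's method. The potential itself is modeled on the dual form of a $K$-functional. Our upper bounds fold the input with a sawtooth function, a standard device in the theory of deep networks \cite{Telgarsky}.

\section{Preliminaries}

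\subsection{Interval analysis}

All intervals are compact, a box is a product of intervals, and interval arithmetic is exact; see \cite{Moore}. For $J=[\underline J,\overline J]$ we write
\[
w(J)=\overline J-\underline J,\quad \rad(J)=\tfrac12w(J),\quad \Mid(J)=\tfrac12(\underline J+\overline J),\quad \Mag(J)=\max\{|\underline J|,|\overline J|\},
\]
and we denote by $\mu(J)$ the point of $J$ closest to zero. We use two elementary facts. First,
\begin{equation}\label{eq:mig}
|\nu-\mu(J)|=|\nu|-|\mu(J)|\qquad\text{for all }\nu\in J.
\end{equation}
Second, if $D\subset[0,\infty)$ is an interval, $\mu=\mu(J)$, and $J_0=J-\mu$, then
\begin{equation}\label{eq:product}
JD=\mu D+\overline DJ_0,\qquad \mu(JD)=\mu\underline D .
\end{equation}
Indeed, $JD=\overline DJ$ if $0\in J$, and $JD=[\underline J\,\underline D,\overline J\,\overline D]$ if $\underline J>0$. The case $\overline J<0$ is symmetric.

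\subsection{Neural networks and their enclosures}

\begin{definition}
An activation function $\sigma$ is \emph{admissible} if it is a primitive of a locally bounded function $\sigma':\R\to[0,\infty)$ whose superlevel sets $\{\sigma'>\tau\}$ are all convex.
\end{definition}

Examples are ReLU, leaky ReLU, $\mathrm{ReLU}^k$, ELU, softplus, the logistic function, tanh, and arctan. A neural network $\Phi:\R^d\to\R$ with $L$ hidden layers is given by $x^{(0)}=x$ and
\[
z^{(k+1)}=W^{(k)}x^{(k)}+b^{(k)},\quad x^{(k+1)}=\sigma(z^{(k+1)})\quad(0\le k<L),\qquad \Phi(x)=W^{(L)}x^{(L)}+b^{(L)}.
\]
We call $\Phi$ admissible if $\sigma$ is. Depth, widths, and weights are unrestricted.

\begin{definition}[\cite{GMP}]
Let $\Sigma,\Sigma'$ be interval enclosures of $\sigma,\sigma'$, and let $K\subset\R^d$ be a box. Set $X^{(0)}=K$, $J^{(L)}=W^{(L)}$, and, for $0\le k<L$,
\begin{align*}
Z^{(k+1)}&=W^{(k)}X^{(k)}+b^{(k)}, & X^{(k+1)}&=\Sigma(Z^{(k+1)}),\\
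D^{(k+1)}&=\Sigma'(Z^{(k+1)}), & J^{(k)}&=J^{(k+1)}\operatorname{diag}(D^{(k+1)})W^{(k)}.
\end{align*}
Then $\Fval_\Phi(K)=W^{(L)}X^{(L)}+b^{(L)}$ and $\Jac_\Phi(K)=J^{(0)}$.
\end{definition}

We take $\Sigma(Z)=\sigma(Z)$, and for $\Sigma'(Z)$ the smallest interval containing $\sigma'(Z)$. Interval operations are inclusion isotonic, so our lower bounds then hold for every other choice as well.

\begin{definition}
Let $1\le p<\infty$, and let $\cP$ be a finite partition of $\Omega=[0,1]^d$ into boxes with disjoint interiors. The \emph{certified upper bound} for $\|\Phi\|_{W^{1,p}(\Omega)}$ is
\[
B_p(\Phi,\cP)=\Big(\sum_{K\in\cP}\vol(K)\Big[\Mag(\Fval_\Phi(K))^p+\sum_{j=1}^d\Mag(\Jac_\Phi(K)_j)^p\Big]\Big)^{1/p}.
\]
\end{definition}

In the notation of \cite{GMP}, $B_p(\Phi,\cP)^p$ is the upper endpoint of $\sum_KF_{\Phi,1,p}(K)\vol(K)$. In particular, the output of $\mathrm{AdaQuad}$ satisfies $\mathrm Q_n+\eta_n\ge B_p(\Phi,\cP_n)^p$, whatever marking and refinement rules are used.

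\subsection{Second differences}

\begin{definition}
For a box $K$ of positive volume, $1\le j\le d$, and $0<t\le w(K_j)/2$, set
\[
\omega_j(f,K,t)=\frac1{t\,\vol(K)}\int_{\{x\,:\,x\pm te_j\in K\}}|f(x+te_j)-2f(x)+f(x-te_j)|\,dx .
\]
\end{definition}

For $0<\alpha<1$, the condition $\omega_j(f,K,t)=O(t^\alpha)$ expresses Besov smoothness $B^{1+\alpha}_{1,\infty}$ in the $j$-th variable. The map $f\mapsto\omega_j(f,K,t)$ is a seminorm, and
\begin{equation}\label{eq:perturb}
\omega_j(f,K,t)\le\frac{4\|f\|_{L^1(K)}}{t\,\vol(K)}\le\frac{4\|f\|_{L^\infty(K)}}t .
\end{equation}

\section{A potential that decreases under truncation}\label{sec:potential}

Fix a period $P\ge2$ and a power of two $R\ge2$. In this section, sequences on $\Z$ are $P$-periodic, and sums without a range run over one period. We write $\Delta^2h(i)=h(i+1)-2h(i)+h(i-1)$ and
\[
\osc h=\max h-\min h,\qquad T(h)=\sum|\Delta^2h|,
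\]
\[
\langle g,h\rangle=\sum_i\big(g(i+1)-g(i)\big)\big(h(i+1)-h(i)\big)=-\sum g\,\Delta^2h=-\sum h\,\Delta^2g .
\]
Since $\sum\Delta^2h=0$, the positive and negative parts of $\Delta^2h$ each sum to $T(h)/2$. A \emph{test sequence} is a sequence with values in $[0,1]$. A \emph{truncation} is a map $\xi\mapsto\min\{\max\{\xi,c\},c'\}$ with $c\le c'$.

Given a test sequence $g$, we seek a convex functional of $h$ that does not increase under truncation, and whose odd part is close to $\frac12\langle g,h\rangle$. The error must be small in terms of $\osc h$, however much $h$ oscillates. The result is Proposition~\ref{prop:potential}, which is all that we use later.

\subsection{Caps}

An \emph{anchor set} is a nonempty $P$-periodic set $A\subset\Z$. A \emph{gap} of $A$ is a pair $(a,b)$ of consecutive elements, and its length is $b-a$. We denote by $I_Ah$ the piecewise affine interpolant of $h$ at $A$. The \emph{scales} are the numbers $r\in\{2,4,8,\dots,R\}$.

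\begin{definition}
For an anchor set $A$, a scale $r$, and a test sequence $g$, the \emph{cap} $C[A,r,g]$ is the pointwise largest sequence $\Gamma$ such that
\begin{equation}\label{eq:cap}
\Gamma=g\ \text{ on }A,\qquad \Gamma\le8r,\qquad \Delta^2\Gamma\ge-8/r\ \text{ off }A .
\end{equation}
\end{definition}

The cap exists, because $I_Ag$ satisfies \eqref{eq:cap} and these conditions are preserved by pointwise suprema. In particular, it is nonnegative. Its restriction to a gap depends only on that gap, on $r$, and on the two boundary values.

\begin{proposition}\label{prop:cap}
Let $\Gamma=C[A,r,g]$.
\begin{enumerate}[label=(\roman*)]
\item For $i\notin A$ we have $\Delta^2\Gamma(i)\le0$. If in addition $\dist(i,A)\le r$, then $\Delta^2\Gamma(i)=-8/r$.
\item We have $\Gamma\ge2$ at all interior points of gaps of length greater than $r/2$.
\item Let $A'\supset A$ be an anchor set, and let $g'$ be a test sequence with $g'\le\Gamma$ on $A'$. Then $E=\Gamma-C[A',r,g']$ is nonnegative, and $\Delta^2E(i)\ge0$ whenever $i\notin A'$ or $E(i)=0$.
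\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $i\notin A$. If $\Gamma(i)<8r$, then $\Delta^2\Gamma(i)=-8/r$, since otherwise $\Gamma(i)$ could be increased. If $\Gamma(i)=8r$, then $\Delta^2\Gamma(i)\le0$. In this case, moving from $i$ towards either end of its gap, $\Gamma$ decreases by at most $8k/r$ in the $k$-th step. Within $r$ steps it therefore stays at least $8r-4(r+1)\ge4$. Since $g\le1$, this forces $\dist(i,A)>r$.

(ii) Let $b-a\ge r/2+1$. The Green's function representation on the gap $(a,b)$ and (i) give
\[
\Gamma(a+1)=I_Ag(a+1)-\sum_{k=1}^{b-a-1}\Big(1-\frac k{b-a}\Big)\Delta^2\Gamma(a+k)\ge\frac8r\sum_{k=1}^{r/2}\Big(1-\frac k{r/2+1}\Big)=2 .
\]
Likewise $\Gamma(b-1)\ge2$, and $\Gamma$ is concave on the gap.

(iii) Put $\Gamma'=C[A',r,g']$. The sequence $\max\{\Gamma,\Gamma'\}$ equals $\Gamma$ on $A'$ and hence satisfies \eqref{eq:cap}. Thus $E\ge0$, and so $\Delta^2E\ge0$ at the zeros of $E$. If $i\notin A'$ and $E(i)>0$, then $\Gamma'(i)<8r$, and $\Delta^2E(i)=\Delta^2\Gamma(i)+8/r\ge0$.
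\end{proof}

\subsection{Configurations}

We now superpose caps of all scales. Only one of them depends on the test sequence.

\begin{definition}\label{def:config}
A \emph{configuration} $\cA$ consists of an anchor set $A$ and, for each scale $r$, an anchor set $A_r\supset A$, such that every gap of $A$ of length at most $r$ is also a gap of $A_r$. For a test sequence $g$ we set
\[
\Gamma^g_\cA=C[A,R,g]+\sum_rC[A_r,r,0],\qquad V^g(h)=\max_\cA\,\langle\Gamma^g_\cA,h\rangle .
\]
A configuration attaining the maximum is called \emph{optimal} for $h$.
\end{definition}

There are finitely many configurations, and $A=A_r=\Z$ is one of them. Hence $V^g$ is sublinear, that is, convex and positively homogeneous. It is invariant under adding constants to $h$. Moreover,
\begin{equation}\label{eq:Gamma}
0\le\Gamma^g_\cA\le24R,\qquad \Gamma^g_\cA=g\ \text{ on }A,\qquad\Gamma^g_\cA\ge2\ \text{ off }A .
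\end{equation}
For the last claim, consider a gap $(a,b)$ of $A$ with $b-a\ge2$. If $b-a>R$, apply Proposition~\ref{prop:cap}(ii) to the first cap. Otherwise, apply it at the scale with $r/2<b-a\le r$.

The next two propositions describe how to insert and delete anchors. All modifications are made periodically.

\begin{proposition}\label{prop:insert}
Every sequence $h$ has an optimal configuration in which $A$ contains all minimum points of $h$.
\end{proposition}

\begin{proof}
Choose an optimal configuration with $A$ maximal under inclusion. It suffices to show that $h>I_Ah$ off $A$. Suppose that this fails in the gap $(a,b)$. Let $u$ be the greatest convex minorant of $h$ on $\{a,\dots,b\}$. Then $Y=\{a<i<b:h(i)=u(i)\}$ is nonempty, and $\Delta^2u=0$ at the other interior points of the gap.

Add $Y$ to $A$ and to every $A_r$, and let $E$ be the old sum of caps minus the new one. Then $E$ vanishes outside the interior of the gap and its translates, and $E=\Gamma^g_\cA-g\ge0$ on $Y$ by \eqref{eq:Gamma}. At interior points outside $Y$, each cap contributes a nonnegative amount to $\Delta^2E$. For the caps $C[A_r,r,0]$ this is Proposition~\ref{prop:cap}(iii). For the first cap it follows from (i) if $b-a\le R$, and from (ii) and (iii) otherwise. Since $E$ and $h-u$ vanish at $a$ and $b$, summation by parts shows that the objective changes by
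\[
-\langle E,h\rangle=\sum_{a<i<b}E\,\Delta^2u+\sum_{a<i<b}(h-u)\,\Delta^2E\ge0 .
\]

It remains to restore the condition in Definition~\ref{def:config}. For every new gap $(a',b')$ and every scale $r\ge b'-a'$, delete the points of $A_r$ strictly between $a'$ and $b'$. By Proposition~\ref{prop:cap}(i), this adds to the cap the piecewise affine interpolant $E'$ of the parabola $\frac4r(i-a')(b'-i)$ at $a'$, $b'$, and the deleted points. On $[a',b']$, $E'$ is concave and $u$ is affine, so the objective changes by
\[
\langle E',h\rangle=-\sum_{a'<i<b'}(h-u)\,\Delta^2E'\ge0 .
\]
We have found an optimal configuration with a larger set $A$, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:delete}
Let $a<y<b$ be consecutive points of $A$ in a configuration $\cA$, and assume $A\ne y+P\Z$. Deleting $y$ from $A$ and from all $A_r$ with $r\ge b-a$ gives a configuration $\cA'$. The sequence $E=\Gamma^g_{\cA'}-\Gamma^g_\cA$ has the following properties:
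\begin{enumerate}[label=(\roman*)]
\item $E\ge0$, $E(y)>0$, and $E$ vanishes outside $\{a+1,\dots,b-1\}+P\Z$;
\item $\Delta^2E\ge0$ off $y+P\Z$;
\item $\Delta^2E(i)=0$ if $a<i<b$, $i\ne y$, and $\dist(i,\{a,b\})\le R$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $r\ge b-a$, then $(a,y)$ and $(y,b)$ are gaps of $A_r$, so $(a,b)$ becomes one. Hence $\cA'$ is a configuration. The support property is clear, and $E(y)\ge1$ by \eqref{eq:Gamma}. If $b-a\le R$, then by Proposition~\ref{prop:cap}(i) no cap changes its second differences at interior points of $(a,b)$ other than $y$. Thus $E$ is affine on $[a,y]$ and on $[y,b]$, and all claims follow. If $b-a>R$, then only the first cap changes, and the claims follow from the three parts of Proposition~\ref{prop:cap}.
\end{proof}

We can now describe the effect of truncation on $V^g$.

\begin{proposition}\label{prop:monotone}
For every sequence $h$ and every $c\in\R$,
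\begin{align}
V^g(\max\{h,c\})-\langle g,\max\{h,c\}\rangle&\le V^g(h)-\langle g,h\rangle,\label{eq:lower}\\
V^g(\min\{h,c\})&\le V^g(h).\label{eq:upper}
\end{align}
In particular, $V^g\ge0$.
\end{proposition}

\begin{proof}
Let $\tilde h=\max\{h,c\}$, and let $\Gamma=\Gamma^g_\cA$ with $\cA$ given by Proposition~\ref{prop:insert} for $\tilde h$. The nonnegative sequence $\tilde h-h$ is supported in $A$. By \eqref{eq:Gamma}, $\Gamma-g$ is nonnegative and vanishes on $A$, so $\Delta^2(\Gamma-g)\ge0$ on $A$. Hence $\langle\Gamma-g,\tilde h\rangle\le\langle\Gamma-g,h\rangle$, which proves \eqref{eq:lower}.

Now let $\tilde h=\min\{h,c\}$, and assume first that $\tilde h$ is not constant. Start from the configuration given by Proposition~\ref{prop:insert} for $\tilde h$. Delete the maximum points $y$ of $\tilde h$ one at a time, first from $A$ as in Proposition~\ref{prop:delete}, and then from each remaining $A_r$. Every step yields a configuration. It changes the sum of caps by a sequence $E$ with $\Delta^2E\ge0$ off $y+P\Z$, by Proposition~\ref{prop:delete}(ii) or Proposition~\ref{prop:cap}(iii). Therefore
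\[
\langle E,\tilde h\rangle=\sum_i\big(\tilde h(y)-\tilde h(i)\big)\Delta^2E(i)\ge0,
\]
and optimality is preserved. For the final sum of caps $\Gamma$, Proposition~\ref{prop:cap}(i) gives $\Delta^2\Gamma\le0$ on the support of $h-\tilde h\ge0$. Thus $V^g(\tilde h)=\langle\Gamma,\tilde h\rangle\le\langle\Gamma,h\rangle\le V^g(h)$. Letting $c\downarrow\min h$ gives $V^g(h)\ge0$, which also proves \eqref{eq:upper} for constant $\tilde h$.
\end{proof}

Next, we show that $V^g$ hardly depends on $g$. The reason is that the interpolant of $h$ at an optimal anchor set can bend downwards only rarely and slightly.

\begin{proposition}\label{prop:stable}
For all test sequences $g,g'$ and every sequence $h$,
\[
|V^g(h)-V^{g'}(h)|\le18\,PR^{-2}\osc h .
\]
\end{proposition}

\begin{proof}
By homogeneity we may assume $\osc h=1$. Let $\cA$ attain $V^g(h)$, and put $u=I_Ah$. We first claim that
\begin{equation}\label{eq:Tu}
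T(u)\le16\,PR^{-2}.
\end{equation}
Let $a<y<b$ be consecutive points of $A$, let $s_-$ and $s_+$ be the slopes of $u$ on $[a,y]$ and $[y,b]$, and suppose $s_->s_+$. Then $u$ is not constant, so Proposition~\ref{prop:delete} applies, and $\langle E,h\rangle\le0$ by optimality. If $b-a\le R$, then $E$ is affine on both sides of $y$, and $\langle E,h\rangle=E(y)(s_--s_+)>0$. Hence $b-a>R$.

By symmetry, assume $y-a>R/2$, so that $s_-\le2/R$. We show that $s_+\ge-2/R$. This is clear if $b-y>R/2$. Otherwise, Proposition~\ref{prop:delete}(iii) shows that $E$ is affine on $[y-R/2,y]$ and on $[y,b]$. By parts (i) and (ii) of that proposition, the increments $\delta_i=E(i+1)-E(i)$ then satisfy
\[
0\le\delta_a\le\dots\le\delta_{y-1}\le2E(y)/R .
\]
Summation by parts, with the convention $\delta_{a-1}=0$, yields
\[
0\ge\langle E,h\rangle=\sum_{i=a}^{y-1}(\delta_i-\delta_{i-1})\big(h(y)-h(i)\big)-E(y)s_+\ge-E(y)\Big(\frac2R+s_+\Big).
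\]
Thus $s_--s_+\le4/R$. The numbers $b-a$ sum to $2P$ as $y$ runs through one period of $A$, so there are at most $2P/R$ such points $y$. The negative part of $\Delta^2u$ therefore sums to at most $8PR^{-2}$, which is \eqref{eq:Tu}.

Now let $\Psi_g=C[A,R,g]-C[A,R,0]$. By Proposition~\ref{prop:cap}(iii), $\Psi_g$ is nonnegative and convex on each gap. Hence $0\le\Psi_g\le1$ and $|\langle\Psi_g,u\rangle|\le T(u)/2$. By Proposition~\ref{prop:cap}(i), $\Psi_g$ is affine on gaps of length at most $2R$. On a longer gap $(a,b)$, it is affine on $[a,a+R]$ and on $[b-R,b]$, so $\sum_{a<i<b}|\Delta^2\Psi_g|\le2/R$. There are at most $P/(2R)$ such gaps per period. Since $h-u$ vanishes on $A$ and $|h-u|\le1$, we obtain $|\langle\Psi_g,h-u\rangle|\le PR^{-2}$.

Altogether, $|\langle\Psi_g,h\rangle|\le9PR^{-2}$. The same bound holds for $\Psi_{g'}$, formed with the same set $A$. Therefore
\[
V^g(h)-V^{g'}(h)\le\langle\Gamma^g_\cA-\Gamma^{g'}_\cA,h\rangle=\langle\Psi_g-\Psi_{g'},h\rangle\le18\,PR^{-2}.
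\]
Exchanging $g$ and $g'$ completes the proof.
\end{proof}

\subsection{The potential}

\begin{proposition}\label{prop:potential}
Let $g$ be a test sequence, $\Lambda(h)=\langle g,h\rangle$, and $\beta=18PR^{-2}$. There is a sublinear functional $U$, invariant under adding constants, such that for all sequences $h$ and all truncations $\varphi$,
\begin{gather}
U(\varphi\circ h)\le U(h),\label{eq:U1}\\
|U(h)-U(-h)-\Lambda(h)|\le\beta\osc h,\label{eq:U2}\\
\tfrac32|\Lambda(h)|\le U(h)\le13R\,T(h).\label{eq:U3}
\end{gather}
\end{proposition}

\begin{proof}
Set
\[
U(h)=\tfrac12\big(V^{1-g}(h)+V^g(-h)+\Lambda(h)\big)+T(h).
\]
Note that $\langle1-g,h\rangle=-\Lambda(h)$. By Proposition~\ref{prop:monotone}, replacing $h$ by $\max\{h,c\}$ increases neither $V^{1-g}(h)+\Lambda(h)$ nor $V^g(-h)$. Replacing $h$ by $\min\{h,c\}$ increases neither $V^{1-g}(h)$ nor $V^g(-h)+\Lambda(h)$. The first operation does not increase the negative part of $\Delta^2h$ at any point, and the second does not increase the positive part. So neither increases $T$, and \eqref{eq:U1} follows.

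Inequality \eqref{eq:U2} follows from Proposition~\ref{prop:stable}, applied to $h$ and to $-h$. Finally, $|\Lambda|\le T/2$, and $V^g$ and $V^{1-g}$ lie between $0$ and $12RT$ by \eqref{eq:Gamma} and Proposition~\ref{prop:monotone}. This gives \eqref{eq:U3}.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The cube-root inequality}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\Phi:\R^d\to\R$ be an admissible neural network, $K$ a box of positive volume, $1\le j\le d$, $\ell=w(K_j)$, and $0<t\le\ell/2$. Then
\[
\omega_j(\Phi,K,t)\le140\,\Big(\frac t{\ell^2}\;w(\Fval_\Phi(K))\;w(\Jac_\Phi(K)_j)^2\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
Write $w_0=w(\Fval_\Phi(K))$ and $w_1=w(\Jac_\Phi(K)_j)$, and let $R\ge2$ be a power of two.

\emph{Step 1: Sampling on a line.} Let $x^*\in K$ and $n\ge2$ with $x^*+nte_j\in K$. Put $P=2n$ and $\zeta(i)=\dist(i,2n\Z)$. For a function $f$ on $K$, define the periodic sequence $\hat f(i)=f(x^*+t\zeta(i)e_j)$. Let $g=\frac12$ on $n\Z$, and $g=\frac12(1-\operatorname{sign}\Delta^2\hat\Phi)$ elsewhere. Take $\Lambda$, $U$, and $\beta=36nR^{-2}$ from Proposition~\ref{prop:potential}. Since $\Lambda=\langle g-\frac12,\cdot\rangle$ and $T(\zeta)=4$, we have
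\begin{equation}\label{eq:sample}
\Lambda(\hat\Phi)=\sum_{i=1}^{n-1}|\Delta^2\hat\Phi(i)|,\qquad\Lambda(\zeta)=0,\qquad U(\pm\zeta)\le52R .
\end{equation}
For an interval $J$, a point $\nu\in J$, and a sequence $h$, set
\[
M(J,\nu,h)=\nu\Lambda(h)+(\overline J-\nu)U(h)+(\nu-\underline J)U(-h).
\]
This expression is additive in the pair $(J,\nu)$, sublinear in $h$, and unchanged when a constant is added to $h$. It satisfies $M(cJ,c\nu,h)=M(J,\nu,ch)$ for $c\in\R$. By \eqref{eq:U2},
\begin{equation}\label{eq:switch}
|M(J,\nu,h)-M(J,\nu',h)|\le\beta|\nu-\nu'|\osc h\qquad(\nu,\nu'\in J).
\end{equation}
With $\mu^{(k)}_i=\mu(J^{(k)}_i)$, define
\[
\Theta_k=\sum_i\Big[M\big(J_i^{(k)},\mu_i^{(k)},\hat x_i^{(k)}\big)-\beta\,|\mu_i^{(k)}|\,w(X_i^{(k)})\Big],
\]
where $i$ runs over the neurons of layer $k$. In Steps 2 and 3 we show that $\Theta_{k+1}\le\Theta_k$.

\emph{Step 2: The activation function.} Consider one neuron of layer $k+1$, with intervals $Z,X,D,J$ and sampled pre-activation $z$, which takes values in $Z$. For $\xi\in Z$, the layer cake formula gives
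\[
\sigma(\xi)=\sigma(\underline Z)+\underline D(\xi-\underline Z)+\int_{\underline D}^{\overline D}\vol\big(\{\sigma'>\tau\}\cap[\underline Z,\xi]\big)\,d\tau .
\]
By admissibility, the integrand is a truncation of $\xi$ up to an additive constant. Hence the sampled activation is
\begin{equation}\label{eq:cake}
\sigma\circ z=\text{const}+\underline Dz+w(D)\,v,
\end{equation}
where $v$ is an average of truncations of $z$; if $w(D)=0$, take $v=z$. Then $-v$ is an average of truncations of $-z$. By convexity and \eqref{eq:U1},
\begin{equation}\label{eq:v}
U(\pm v)\le U(\pm z),\qquad\text{and thus}\qquad U(\pm\sigma\circ z)\le\overline D\,U(\pm z).
\end{equation}
Let $\mu=\mu(J)$ and $J_0=J-\mu$. By \eqref{eq:U3} and \eqref{eq:v}, $\Lambda(\mu v)\le U(\mu z)$. Using \eqref{eq:product}, we obtain
\begin{align*}
M(J,\mu,\sigma\circ z)&=\mu\Lambda(\sigma\circ z)+M(J_0,0,\sigma\circ z)\\
&\le\underline D\Lambda(\mu z)+w(D)U(\mu z)+M(\overline DJ_0,0,z)\\
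&=M(\mu D,\mu\underline D,z)+M(\overline DJ_0,0,z)=M(JD,\mu(JD),z).
\end{align*}
Moreover, $w(X)\ge\underline D\,w(Z)$, so $|\mu|\,w(X)\ge|\mu(JD)|\,w(Z)$. Writing $G_i=J_i^{(k+1)}D_i^{(k+1)}$ and $\nu_i=\mu(G_i)$, we conclude that
\begin{equation}\label{eq:half}
\Theta_{k+1}\le\sum_i\Big[M\big(G_i,\nu_i,\hat z_i^{(k+1)}\big)-\beta\,|\nu_i|\,w(Z_i^{(k+1)})\Big].
\end{equation}

\emph{Step 3: The affine map.} Write $W=W^{(k)}$. We have
\[
J_l^{(k)}=\sum_iW_{il}G_i,\qquad w(Z_i^{(k+1)})=\sum_l|W_{il}|\,w(X_l^{(k)}).
\]
Put $\nu^*_l=\sum_iW_{il}\nu_i\in J_l^{(k)}$. By the properties of $M$ and the triangle inequality, the right-hand side of \eqref{eq:half} is at most
\[
\sum_l\Big[M\big(J_l^{(k)},\nu_l^*,\hat x_l^{(k)}\big)-\beta\,|\nu_l^*|\,w(X_l^{(k)})\Big].
\]
Since $\osc\hat x_l^{(k)}\le w(X_l^{(k)})$, it follows from \eqref{eq:switch} and \eqref{eq:mig} that replacing $\nu_l^*$ by $\mu_l^{(k)}$ does not decrease this sum. Hence $\Theta_{k+1}\le\Theta_k$.

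\emph{Step 4: Conclusion.} The intervals $J_i^{(L)}$ are the output weights, so $\Theta_L=\Lambda(\hat\Phi)-\beta w_0$. At the input, $\hat x_j^{(0)}=\text{const}+t\zeta$ and all other coordinates are constant, so $\Theta_0\le52Rtw_1$ by \eqref{eq:sample}. Since $n\le\ell/t$, we obtain
\[
\sum_{i=1}^{n-1}|\Delta^2\hat\Phi(i)|\le\frac{36\,\ell w_0}{tR^2}+52Rtw_1 .
\]
Integrate this over all $x^*\in K$ with $x_j^*<\underline K_j+t$, taking $n$ as large as possible for each $x^*$. The sum is empty if $n<2$. These points form a set of volume $t\,\vol(K)/\ell$. With $\alpha_0=w_0/t$ and $\alpha_1=tw_1/\ell$, the result is
\[
\omega_j(\Phi,K,t)\le36\,\alpha_0R^{-2}+52\,\alpha_1R .
\]
We need the bound $140\,\alpha_0^{1/3}\alpha_1^{2/3}$. If $\alpha_0>\alpha_1>0$, choose $R$ with $(\alpha_0/\alpha_1)^{1/3}\le R<2(\alpha_0/\alpha_1)^{1/3}$. If $\alpha_1=0$, let $R\to\infty$. If $\alpha_0\le\alpha_1$, use the trivial estimate $\omega_j(\Phi,K,t)\le2\alpha_0$.
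\end{proof}

\subsection{Tanh networks}\label{subsec:tanh}

For the tanh activation function, the value enclosure can be dropped from the inequality. The reason is that the mean of $\sigma'$ over an interval stays below its maximum by a fixed fraction of its oscillation.

\begin{proposition}\label{prop:tanh}
Let $\sigma=\tanh$, let $Z$ be an interval, and put $X=\sigma(Z)$ and $D=\sigma'(Z)$. Then
\[
w(D)\,w(Z)\le16\big(\overline D\,w(Z)-w(X)\big).
\]
\end{proposition}

\begin{proof}
The maximum of $\sigma'$ on $Z$ is attained at $\xi=\mu(Z)$. The minimum is attained at the endpoint farthest from $\xi$, at a distance $\lambda\ge w(Z)/2$. By symmetry, assume that $\xi\ge0$ and that this endpoint is $\xi+\lambda$. For $0\le s\le\lambda$,
\[
\kappa(s):=\overline D-\sigma'(\xi+s)=\overline D\big(1-e^{-q(s)}\big),\qquad q(s)=2\int_0^s\tanh(\xi+\tau)\,d\tau .
\]
Concavity of $\tanh$ on $[0,\infty)$ gives $q(2s)\le4q(s)$. Hence $w(D)=\kappa(\lambda)\le4\kappa(\lambda/2)$. Since $\kappa$ is increasing,
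\[
\overline D\,w(Z)-w(X)=\int_Z(\overline D-\sigma')\ge\frac\lambda2\,\kappa(\lambda/2)\ge\frac{w(Z)\,w(D)}{16}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tanh}
In the setting of Theorem~\ref{thm:main}, let $\sigma=\tanh$. Then
\[
\omega_j(\Phi,K,t)\le360\,(t/\ell)^{1/3}\,w(\Jac_\Phi(K)_j).
\]
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}, but compute all enclosures on the segment from $x^*$ to $x^*+nte_j$. By inclusion isotonicity, $w(J_j^{(0)})\le w_1$. Define the seminorm $Q(h)=U(h)+U(-h)$, and put $Q^*(h,X)=Q(h)+32\beta\,w(X)$.

Consider one neuron, with $v$ as in \eqref{eq:cake}. By \eqref{eq:U2}, $2U(\pm h)$ differs from $Q(h)\pm\Lambda(h)$ by at most $\beta\osc h$. Since $\osc v\le\osc z\le w(Z)$, \eqref{eq:v} gives
\[
Q(v)+|\Lambda(z-v)|\le Q(z)+2\beta\,w(Z).
\]
Multiplying by $w(D)$ and using \eqref{eq:cake} and Proposition~\ref{prop:tanh}, we find
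\begin{equation}\label{eq:t1}
Q^*(\sigma\circ z,X)+|\Lambda(\sigma\circ z-\overline Dz)|\le\overline D\,Q^*(z,Z).
\end{equation}
By \eqref{eq:U3} and \eqref{eq:v}, $|\Lambda(2v-z)|\le2U(\pm z)$ for both signs. Hence
\begin{equation}\label{eq:t2}
|\Lambda(\sigma\circ z-\Mid(D)z)|=\rad(D)\,|\Lambda(2v-z)|\le\rad(D)\,Q^*(z,Z).
\end{equation}
Write $J=\mu+J_0$ as before, so that $|\Mid(J_0)|\le\rad(J_0)$. Multiply \eqref{eq:t1} by $\rad(J_0)$ and \eqref{eq:t2} by $|\mu|$, and add. Since $JD=\mu D+\overline DJ_0$, and midpoints and radii are additive, this yields
\[
\Mid(J)\Lambda(\sigma\circ z)+\rad(J)\,Q^*(\sigma\circ z,X)\le\Mid(JD)\Lambda(z)+\rad(JD)\,Q^*(z,Z).
\]
Passing through the affine map requires only the linearity of $\Lambda$ and the triangle inequality for $Q$. Therefore
\[
\Theta_k'=\sum_i\Big[\Mid(J_i^{(k)})\,\Lambda(\hat x_i^{(k)})+\rad(J_i^{(k)})\,Q^*(\hat x_i^{(k)},X_i^{(k)})\Big]
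\]
satisfies $\Theta'_{k+1}\le\Theta'_k$, and
\[
\Lambda(\hat\Phi)=\Theta_L'\le\Theta_0'\le w_1\big(52Rt+576\,n^2tR^{-2}\big).
\]
Integrating over $x^*$ as before gives $\omega_j(\Phi,K,t)\le w_1\big(52Rt/\ell+576\,\ell/(tR^2)\big)$. It remains to choose $R$ with $2(\ell/t)^{2/3}\le R<4(\ell/t)^{2/3}$.
\end{proof}

\subsection{Sharpness}\label{subsec:sharp}

In this section $\sigma$ is the ReLU. The upper bounds below hold even if we take $\Sigma'(Z)=[0,1]$ whenever $0\in Z$. A neuron with a sufficiently large bias is active on its whole input interval. It can therefore carry a value to the next layer without changing either enclosure. We use such neurons to store partial sums and to equalize depths.

We start with a deep network whose Jacobian enclosure stays within the exact range.

\begin{proposition}\label{prop:chain}
Let $\psi\in C^2([0,s])$ and $\delta>0$. There is a ReLU network $\Psi$ of width two with $\|\Psi-\psi\|_{W^{1,\infty}(0,s)}\le\delta$ and
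\[
\Jac_\Psi([0,s])\subset\psi'([0,s]),\qquad\Mag(\Fval_\Psi([0,s]))\le|\psi(0)|+s\|\psi'\|_\infty+s^2\|\psi''\|_\infty .
\]
\end{proposition}

\begin{proof}
Let $\Psi$ be the piecewise affine interpolant of $\psi$ on $n$ cells of length $\tau=s/n$, with $n$ large. Its slopes $a_0,\dots,a_{n-1}$ lie in $\psi'([0,s])$. Put $a_{-1}=0$, and compute $\Psi$ as
\[
h_0=x,\qquad h_{k+1}=\sigma(h_k-\tau),\qquad\Psi=\psi(0)+\sum_{k=0}^{n-1}(a_k-a_{k-1})h_k .
\]
A second neuron in each layer stores the partial sum. The enclosure of each $h_k$ lies in $[0,s]$, and $|a_k-a_{k-1}|\le\tau\|\psi''\|_\infty$ for $k\ge1$. This gives the bound on $\Fval_\Psi$.

Let $H_k$ be the interval that the backward pass assigns to $h_k$. Then $H_{n-1}=\{a_{n-1}-a_{n-2}\}$ and $H_k=a_k-a_{k-1}+D_{k+1}H_{k+1}$, where $D_{k+1}\subset[0,1]$. Thus $S_k=a_{k-1}+H_k$ satisfies
\[
S_{n-1}=\{a_{n-1}\},\qquad S_k=a_k+D_{k+1}(S_{k+1}-a_k)\subset\operatorname{conv}\big(\{a_k\}\cup S_{k+1}\big).
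\]
Hence $\Jac_\Psi([0,s])=S_0$ lies in the convex hull of the slopes.
\end{proof}

In particular, Theorem~\ref{thm:tanh} is false for the ReLU. For periodic targets, we can trade one width for the other by folding the input first. For $N\in\N$, let
\[
\psi_N(x)=\frac{\cos(\pi Nx)}{\pi N}.
\]

\begin{proposition}\label{prop:fold}
Let $N\in\N$, $s\in\{1/N,2/N,\dots,1\}$, and $\delta>0$. There is a ReLU network $\Phi$ with $\|\Phi-\psi_N\|_{W^{1,\infty}(0,1)}\le\delta$ such that, for all intervals $K\subset[0,1]$,
\[
\Mag(\Fval_\Phi(K))\le5Ns^2,\qquad\Mag(\Jac_\Phi(K))\le w(K)/s+2 .
\]
\end{proposition}

\begin{proof}
The network $\varphi(\xi)=s-\sigma(s-\sigma(\xi))$ computes the truncation to $[0,s]$. Its value enclosure always lies in $[0,s]$. Its Jacobian enclosure lies in $[0,1]$, and equals $\{0\}$ on intervals disjoint from $[0,s]$. On $[0,1]$ we have
\[
y(x):=\sum_{0\le k<1/s}(-1)^k\varphi(x-ks)=\dist(x,2s\Z).
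\]
At most $w(K)/s+2$ of the cells $[ks,(k+1)s]$ meet $K$, so $\Mag(\Jac_y(K))\le w(K)/s+2$.

Let $\Psi$ be given by Proposition~\ref{prop:chain} for $\psi_N$ on $[0,s]$, and set $\Phi=\Psi\circ\varphi\circ y$. Since $\psi_N$ is even and $2s$-periodic, $\psi_N=\psi_N\circ y$, and the error bound follows. The interval passed to $\Psi$ lies in $[0,s]$. Hence the backward pass through $\Psi\circ\varphi$ returns a subinterval of $[-1,1]$, which gives the Jacobian bound. The value enclosure has magnitude at most $1/(\pi N)+s+\pi Ns^2\le5Ns^2$.
\end{proof}

For the matching lower bounds, let $f_N(x)=\sum_{j=1}^d\psi_N(x_j)$ and $t=1/N$. The second difference of $f_N$ with step $te_j$ is $-4\psi_N(x_j)$. The function $|\psi_N|$ has period $t$ and mean $2t/\pi^2$. If $K\subset\Omega$ has positive volume and $\ell=w(K_j)\ge6t$, then $\omega_j(f_N,K,t)\ge\frac8{\pi^2}(1-3t/\ell)\ge0.4$. By \eqref{eq:perturb}, $\|\Phi-f_N\|_{L^\infty(\Omega)}\le1/(40N)$ implies $\omega_j(\Phi,K,t)\ge0.3$. For admissible $\Phi$ with this accuracy, Theorem~\ref{thm:main} gives
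\begin{equation}\label{eq:coslower}
w(\Fval_\Phi(K))\;w(\Jac_\Phi(K)_j)^2\ge500^{-3}\,N\,w(K_j)^2\qquad\text{if }w(K_j)\ge6/N .
\end{equation}

\begin{corollary}\label{cor:tradeoff}
Let $K=[0,1]$, $N\ge6$, and $0<\delta\le1/(40N)$. Every admissible network with $\|\Phi-\psi_N\|_{L^\infty(K)}\le\delta$ satisfies
\[
w(\Fval_\Phi(K))\;w(\Jac_\Phi(K))^2\ge500^{-3}N .
\]
Conversely, for each $s\in\{1/N,2/N,\dots,1\}$ there is a ReLU network of this accuracy with $w(\Fval_\Phi(K))\le10Ns^2$ and $w(\Jac_\Phi(K))\le6/s$. For these networks the product is at most $360N$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:coslower} with Proposition~\ref{prop:fold}.
\end{proof}

For the exact ranges of $\psi_N$ and $\psi_N'$, the same product equals $8/(\pi N)$. Each of the two widths can be of the correct order by itself, as the choices $s=1/N$ and $s=1$ show. Their product is always too large by a factor of order at least $N^2$.

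\subsection{Optimal certificates for Sobolev norms}\label{subsec:boxes}

We return to the question from the introduction. For fixed $d$, the norm $\|f_N\|_{W^{1,p}(\Omega)}$ is of order one, and exact ranges on the single box $\Omega$ would certify the upper bound $2d$.

\begin{theorem}\label{thm:boxes}
Let $d,N,m\in\N$, $1\le p<\infty$, and $0<\delta\le1/(40N)$. Let $B^*$ be the infimum of $B_p(\Phi,\cP)$ over all admissible networks with $\|\Phi-f_N\|_{L^\infty(\Omega)}\le\delta$ and all partitions of $\Omega$ into at most $m$ boxes. There is an absolute constant $c>0$ such that
\[
c\,\max\Big\{1,\Big(\frac N{m^{2/d}}\Big)^{1/3}\Big\}\le B^*\le37d\,\max\Big\{1,\Big(\frac N{m^{2/d}}\Big)^{1/3}\Big\}.
\]
The upper bound is achieved by a ReLU network and a uniform partition.
\end{theorem}

\begin{proof}
We begin with the lower bound. Between consecutive multiples of $1/N$ in the first variable, $\Phi$ changes by at least $2/(\pi N)-2\delta\ge1/(2N)$. Hence $B_p(\Phi,\cP)\ge\|\partial_1\Phi\|_{L^1(\Omega)}\ge1/2$. This settles the case $N<12m^{2/d}$.

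Now let $N\ge12m^{2/d}$. The boxes of volume at least $1/(2m)$ cover at least half of $\Omega$. Each of them has a side of length $w(K_j)\ge m^{-1/d}/2\ge6/N$. By \eqref{eq:coslower}, on each such box $\Fval_\Phi(K)$ or $\Jac_\Phi(K)_j$ has magnitude at least $10^{-3}(Nm^{-2/d}/4)^{1/3}$. Summing over these boxes proves the lower bound.

For the upper bound, set
\[
k=\min\{\lfloor m^{1/d}\rfloor,\lfloor\sqrt N\rfloor\},\qquad\rho=(N/k^2)^{1/3}\ge1,\qquad s=\lceil N^{2/3}k^{-1/3}\rceil/N .
\]
Then $(Nk)^{-1/3}\le s\le2(Nk)^{-1/3}$. Apply Proposition~\ref{prop:fold} with accuracy $\delta/d$ in each variable, and add the $d$ networks. On every cube of side length $1/k$, we have $\Mag(\Fval_\Phi)\le20d\rho$, and each component of $\Jac_\Phi$ has magnitude at most $\rho+2\le3\rho$. The uniform partition into $k^d\le m$ cubes therefore gives $B_p(\Phi,\cP)\le23d\rho$. Since $k\ge\frac12\min\{m^{1/d},\sqrt N\}$, the claim follows.
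\end{proof}

Finally, we consider a fixed target. For $0<\gamma<1$, the Weierstrass function
\[
F_\gamma(x)=\sum_{i=0}^\infty2^{-i\gamma}\,\psi_{2^i}(x_1)
\]
belongs to $C^{1,\gamma}(\Omega)$. In particular, all its $W^{1,p}$ norms are finite.

\begin{corollary}\label{cor:weierstrass}
Let $d\in\N$ and $1\le p<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>1/3$, there are ReLU networks $\Phi_k\to F_\gamma$ in $W^{1,\infty}(\Omega)$ with $\sup_kB_p(\Phi_k,\{\Omega\})<\infty$.
\item If $\gamma<1/3$, then $B_p(\Phi_k,\cP_k)\to\infty$ for all admissible networks $\Phi_k\to F_\gamma$ in $L^1(\Omega)$ and all partitions $\cP_k$ with a bounded number of boxes.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The construction in the proof of Theorem~\ref{thm:boxes}, with $d=m=1$, approximates $\psi_{2^i}$ arbitrarily well in $W^{1,\infty}$, with both magnitudes at most $20\cdot2^{i/3}$. Add these networks for $i\le k$ with weights $2^{-i\gamma}$. The magnitudes stay bounded because $\sum_i2^{i(1/3-\gamma)}<\infty$.

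(ii) Suppose that each $\cP_k$ has at most $m$ boxes. Choose $K^k\in\cP_k$ of volume at least $1/m$, so that all its sides have length at least $1/m$. Let $t=2^{-i}$. The second difference with step $te_1$ multiplies $\psi_{2^l}(x_1)$ by $-4\sin^2(2^{l-i-1}\pi)$, which vanishes for $l>i$. Applied to $F_\gamma$, it therefore gives $-\sum_{l\le i}a_l\cos(2^l\pi x_1)$ with
\[
a_i=\tfrac4\pi\,t^{1+\gamma},\qquad0\le a_l\le\pi\,2^{(l-i)(1-\gamma)}\,t^{1+\gamma}.
\]
We test this against $\cos(2^i\pi x_1)$. On any interval $I$, the integral of $\cos^2(2^i\pi x_1)$ is at least $w(I)/2-t$. For $l<i$, the integral of $\cos(2^l\pi x_1)\cos(2^i\pi x_1)$ has modulus at most $t$. Hence $\omega_1(F_\gamma,K^k,t)\ge t^\gamma/2$ for all $k$, provided $t$ is sufficiently small in terms of $m$ and $\gamma$. For each such $t$, \eqref{eq:perturb} and Theorem~\ref{thm:main} give
\[
\liminf_{k\to\infty}\,\max\big\{w(\Fval_{\Phi_k}(K^k)),\,w(\Jac_{\Phi_k}(K^k)_1)\big\}\ge\frac{t^{\gamma-1/3}}{280\,m^{2/3}} .
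\]
Since $\vol(K^k)\ge1/m$, letting $t\to0$ proves the claim.
\end{proof}

\begin{remark}
The upper bounds in Corollary~\ref{cor:tradeoff} and Theorem~\ref{thm:boxes} carry over to the smooth softplus activation function, up to an arbitrarily small loss. Replace the ReLU by $\lambda^{-1}\log(1+e^{\lambda\xi})$, which amounts to rescaling the parameters of a softplus network. As $\lambda\to\infty$, the network converges uniformly and all pre-activation intervals converge. The derivative ranges lie in $[0,1]$, and they tend to $\{0\}$ or $\{1\}$ whenever the limiting pre-activation interval does not contain zero.
\end{remark}

\begin{remark}
Our results concern the enclosures of \cite{GMP}; we make no claim about linear relaxations or Taylor models. For tanh networks, Theorem~\ref{thm:tanh} can replace Theorem~\ref{thm:main} in the proofs of the lower bounds in Theorem~\ref{thm:boxes} and Corollary~\ref{cor:weierstrass}. These bounds then persist for any value enclosure, even the exact range. We do not know whether the exponent $1/3$ is sharp for tanh. The case $\gamma=1/3$ of Corollary~\ref{cor:weierstrass} also remains open, as does that of non-monotone activation functions such as GELU.
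\end{remark}

\end{document}
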